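\documentclass[11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\onecolumn

\begin{document}

\title{On the Asymptotic Zero Error Capacity of Nearest Neighbor Error Channels: A Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Nearest Neighbor Error (NNE) channel carries a point of $\{0,\dots,n-1\}^d$ and may shift one of its coordinates by one level. Nakano and Wadayama showed that, for fixed $d$ and $n\to\infty$, its zero error capacity is $\Gamma=d\log_2 n+\log_2(1/(2d+1)+\mathcal{O}(n^{-1}))$. Their proof uses an existence theorem for perfect Lee codes and a linear programming bound. We replace it by two short counts, which give
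$\ceil{n^d/(2d+1)}\le 2^{\Gamma}\le (n^d+2dn^{d-1})/(2d+1)$
for all $d,n\ge1$. The lower bound is the same as theirs, and the upper bound is smaller than theirs for every $n\ge2$. A weighted form of the second count, which the main proof does not need, shows that for $n\ge 2$ and any $d$ the capacity exceeds $\log_2(n^d/(2d+1))$ by at most $\log_2(1+2/n)$.
\end{abstract}

%=================
\section{Introduction}
%=================

The \emph{zero error capacity}, introduced by Shannon~\cite{shannon}, measures how fast one can communicate over a noisy channel when the decoder must never fail. It depends only on the confusion graph, which records the pairs of inputs that can produce the same output. It is hard to evaluate because codes of every length have to be considered.

Most known values come from matching two bounds. An independent set of the confusion graph gives a lower bound. Upper bounds come from Shannon's Linear Programming (LP) problem~\cite{shannon} or from the semidefinite program of Lov\'asz~\cite{lovasz}.

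The $(d,n)$-NNE channel describes a block of $d$ cells with $n$ levels each, in which at most one cell drifts to an adjacent level. Such limited magnitude errors are studied in connection with flash memories~\cite{cassuto}. For the zero error capacity $\Gamma(W)$ of this channel, Nakano and Wadayama~\cite[Theorems 18 and 22]{nw} proved
\begin{align}\label{eq:nw}
\ceil{\frac{n^d}{2d+1}}\le 2^{\Gamma(W)}\le \frac{(n-2)^d}{2d+1}+n^d-(n-2)^d \qquad (n\ge2).
\end{align}
They deduced~\cite[Theorem 23]{nw} that, for fixed $d$ and $n\to\infty$,
\begin{align}\label{eq:formula}
\Gamma(W)=d\log_2 n+\log_2\left(\frac1{2d+1}+\mathcal{O}(n^{-1})\right).
\end{align}
The lower bound is their main theorem. Its proof takes a perfect Lee code on a large torus $\mathbb{Z}_q^d$ from~\cite{albdaiwi}, averages over the $q^d$ positions of a cubical window, and transfers the best window to $\mathbb{Z}^d$ by comparing the Lee distance with the $L_1$ distance. Their upper bound is obtained by classifying and weighting cliques in Shannon's LP problem. We know of no other published proof of~\eqref{eq:formula}.

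In this paper, we derive~\eqref{eq:nw} and~\eqref{eq:formula} from the definitions alone. For the lower bound, we sort the inputs by a checksum with $2d+1$ values and keep the largest class. For the upper bound, we let the error spheres stick out of the alphabet, so that all of them have $2d+1$ points, and count the points available to them. The torus, the Lee distance, the existence theorem and the LP bound are no longer needed.

The tools are classical, and the simplification lies in applying them directly to the alphabet. The checksum is that of Golomb and Welch~\cite{gw}. Keeping its largest class is the standard argument for Varshamov--Tenengolts codes~\cite{vt}. The closest earlier result to our lower bound argument is the distance-two coloring of the $d$-dimensional grid with $2d+1$ colors by Fertin, Godard and Raspaud~\cite{fgr}, from which that bound also follows by taking the largest color class. The upper bound adapts Hamming's sphere packing argument~\cite{hamming}. Checksum classes with a correction at the boundary are also used to dominate grids~\cite{wood,grez}. The weighting method in our last refinement goes back to~\cite{shannon} and was developed for codes by Kulkarni and Kiyavash~\cite{kk}. Fazeli, Vardy and Yaakobi~\cite{fvy} applied it to a single use of the present channel.

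Section II fixes the notation. Section III proves the two bounds and the capacity formula, and ends with the optional refinement.

%=================
\section{Preliminaries}
%=================

\subsection{Confusion graph}

Let $W$ be a discrete memoryless channel with a finite input alphabet $X$. We write $N(\bv x)=\{\bv y \mid W(\bv y|\bv x)\neq0\}$ for the nonempty set of outputs that the input $\bv x$ can produce.

\begin{Definition}
The \emph{confusion graph} $G_W$ has vertex set $X$, and it joins distinct $\bv x,\bv x'$ when $N(\bv x)\cap N(\bv x')\ne\emptyset$. Its strong power $G_W^m$ has vertex set $X^m$, and it joins two distinct words when their symbols are equal or adjacent at every position.
\end{Definition}

Thus $C\subseteq X^m$ is independent in $G_W^m$ exactly when any two distinct words $(\bv x_1,\dots,\bv x_m)$ and $(\bv x'_1,\dots,\bv x'_m)$ of $C$ satisfy
\begin{align}\label{eq:code}
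N(\bv x_t)\cap N(\bv x'_t)=\emptyset\quad\text{for some position } t.
\end{align}

\subsection{Zero error capacity}

\begin{Definition}
With $\alpha$ denoting the largest size of an independent set, put
\begin{align*}
\Theta(G_W)=\lim_{m\to\infty}\alpha(G_W^m)^{1/m},\qquad \Gamma(W)=\log_2\Theta(G_W).
\end{align*}
The number $\Gamma(W)$ is the \emph{zero error capacity} of $W$.
\end{Definition}

If $V$ is independent in $G_W$, then $V^m$ satisfies~\eqref{eq:code} for every $m$, and so $\Theta(G_W)\ge|V|$.

%=================
\section{Upper and lower bounds on the capacity of NNE channels}
%=================

\subsection{NNE channel}

Let $d,n\ge1$ be integers, and let $\bv e_1,\dots,\bv e_d$ be the unit vectors of $\mathbb{Z}^d$. Set
\begin{align*}
X=\{0,\dots,n-1\}^d,\qquad B=\{\bv 0,\pm\bv e_1,\dots,\pm\bv e_d\}.
\end{align*}
We call $\bv x+B\subseteq\mathbb{Z}^d$ the \emph{sphere} of $\bv x$. It consists of the $2d+1$ points within $L_1$ distance one of $\bv x$.

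\begin{Definition}
A channel $W:X\to X$ is a \emph{$(d,n)$-NNE channel} if $N(\bv x)=(\bv x+B)\cap X$ for every $\bv x\in X$.
\end{Definition}

From now on, $W$ denotes such a channel.

\subsection{Lower bound on the capacity}

\begin{Theorem}\label{thm:lower}
For all $d,n\ge1$,
\begin{align*}
\Theta(G_W)\ge\ceil{\frac{n^d}{2d+1}}.
\end{align*}
\end{Theorem}

\begin{proof}
Consider the additive map
\begin{align*}
h(\bv x)=x_1+2x_2+\dots+dx_d \bmod (2d+1).
\end{align*}
On $B$ it takes the distinct values $0,\pm1,\dots,\pm d$. By the pigeonhole principle, $h$ is constant on some $V\subseteq X$ with $|V|\ge\ceil{n^d/(2d+1)}$. If $\bv x,\bv x'\in V$ have a common output $\bv x+\bv b=\bv x'+\bv b'$ with $\bv b,\bv b'\in B$, then $h(\bv b)=h(\bv b')$. Hence $\bv b=\bv b'$ and $\bv x=\bv x'$, so $V$ is independent.
\end{proof}

For example, when $d=2$ and $n=3$, the class with $x_1+2x_2\equiv0\pmod 5$ is $\{(0,0),(1,2)\}$, which has $\ceil{9/5}=2$ elements.

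\subsection{Upper bound on the capacity}

\begin{Theorem}\label{thm:upper}
For all $d,n\ge1$,
\begin{align*}
\Theta(G_W)\le\frac{n^d+2dn^{d-1}}{2d+1}.
\end{align*}
\end{Theorem}

\begin{proof}
A point of $X+B$ outside $X$ has one coordinate equal to $-1$ or $n$ and all the others in range. There are $2dn^{d-1}$ such points. Each belongs to the sphere of only one input, which is found by moving that coordinate back into range. Therefore inputs with no common output have disjoint spheres.

Let $C$ be independent in $G_W^m$. By~\eqref{eq:code}, the sets $(\bv x_1+B)\times\dots\times(\bv x_m+B)$ for $(\bv x_1,\dots,\bv x_m)\in C$ are pairwise disjoint. They all lie in the Cartesian power $(X+B)^m$, so
\begin{align*}
|C|\,(2d+1)^m\le(n^d+2dn^{d-1})^m.
\end{align*}
Taking $m$-th roots gives the claim.
\end{proof}

Theorem~\ref{thm:upper} implies the upper bound in~\eqref{eq:nw}. Indeed, for $n\ge2$ we have $n^d-(n-2)^d\ge n^d-(n-2)n^{d-1}=2n^{d-1}$, and so the right side of~\eqref{eq:nw} equals
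\begin{align*}
\frac{n^d+2d\,\bigl(n^d-(n-2)^d\bigr)}{2d+1}\ge\frac{n^d+4dn^{d-1}}{2d+1}.
\end{align*}
The condition $n\ge2$ is implicit in~\cite{nw}. It is needed there, because for $n=1$ and even $d$ that right side is less than $\Theta(G_W)=1$.

\subsection{Capacity formula with a vanishing error term}

The two bounds give~\eqref{eq:formula} with an explicit error term.

\begin{Theorem}\label{thm:formula}
For all $d,n\ge1$,
\begin{align*}
\Gamma(W)=d\log_2 n+\log_2\left(\frac1{2d+1}+\varepsilon\right)\quad\text{with}\quad 0\le\varepsilon<\frac1n.
\end{align*}
\end{Theorem}

\begin{proof}
Put $\varepsilon=\Theta(G_W)/n^d-1/(2d+1)$. Theorem~\ref{thm:lower} gives $\varepsilon\ge0$, and Theorem~\ref{thm:upper} gives $\varepsilon\le 2d/((2d+1)n)<1/n$.
\end{proof}

This completes the proof of~\eqref{eq:nw} and~\eqref{eq:formula}.

\subsection{A refinement that is uniform in the dimension}

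The bounds above locate $\Gamma(W)$ to within $\log_2(1+2d/n)$ bits. Counting with weights removes the factor $d$.

\begin{Theorem}\label{thm:uniform}
For all $d\ge1$ and $n\ge2$,
\begin{align*}
0\le\Gamma(W)-\log_2\frac{n^d}{2d+1}\le\log_2\left(1+\frac2n\right).
\end{align*}
\end{Theorem}

\begin{proof}
The left inequality follows from Theorem~\ref{thm:lower}. For the right one, let $\nu(\bv y)$ count the coordinates of $\bv y\in X$ that lie in $\{0,n-1\}$, and give $\bv y$ the weight $1+\nu(\bv y)/d$. The total weight of $X$ is $n^d+2n^{d-1}$.

Fix $\bv x\in X$. Since $n\ge2$, we have $|N(\bv x)|=2d+1-\nu(\bv x)$. For each $i$, at least $d$ points of $N(\bv x)$ have $i$-th coordinate $x_i$, namely $\bv x$ and one neighbor along each of the other axes. Summing over the $i$ with $x_i\in\{0,n-1\}$ gives $\sum_{\bv y\in N(\bv x)}\nu(\bv y)\ge d\,\nu(\bv x)$. Hence $N(\bv x)$ has weight at least $2d+1$.

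Give each word of $X^m$ the product of the weights of its symbols. If $C$ is independent in $G_W^m$, then by~\eqref{eq:code} the sets $N(\bv x_1)\times\dots\times N(\bv x_m)$ belonging to its words are disjoint. Comparing weights gives $|C|\,(2d+1)^m\le(n^d+2n^{d-1})^m$, and so $\Theta(G_W)\le(1+2/n)\,n^d/(2d+1)$.
\end{proof}

No smaller constant can replace $2$ for all $d$ and $n$. When $d=1$ and $n\equiv1\pmod3$, Theorems~\ref{thm:lower} and~\ref{thm:upper} both give $(n+2)/3$.

%=================
\section{Conclusion}
%=================

We have reproved the bounds and the capacity formula of Nakano and Wadayama using one pigeonhole argument and one count of disjoint spheres. The proof cites no auxiliary theorem and yields a smaller upper bound for $n\ge2$. With weights, the same count determines the capacity to within $\log_2(1+2/n)$ bits for $n\ge2$ in every dimension. These bounds do not determine the exact capacity for general $d$ and $n$.

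\end{document}
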